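\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[UKenglish]{babel}

\newcommand{\tri}{\dot{\triangle}}
\newcommand{\dtri}{\dot{\triangledown}}
\newcommand{\bd}{\blacklozenge}
\newcommand{\M}{\mathcal{M}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathfrak{A}}
\newcommand{\Lang}{\mathcal{L}(\tri)}
\newcommand{\lr}[1]{\langle #1 \rangle}
\newcommand{\lra}{\leftrightarrow}
\renewcommand{\phi}{\varphi}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{fact}[theorem]{Fact}

\title{Strong contingency over transitive, Euclidean\\ and generalized Euclidean frames}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

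\begin{abstract}
A formula is strongly contingent at a world if two accessible worlds, both different from that world, disagree on it. Fan axiomatized the logic of this notion over the frame classes given by seriality, reflexivity and symmetry, and left the transitive and Euclidean cases open. We give explicit, sound and strongly complete systems for these cases. This completes the axiomatization over all fifteen classes of the modal cube, and also covers universal frames. We then show that the logic has a finite, sound and strongly complete axiomatization over every frame class defined by a set, finite or infinite, of conditions of the form `if $xR^my$ and $xR^nz$, then $yRz$'. The proof bounds the size of the trees that can obstruct the construction of a model.
\end{abstract}

\section{Introduction}

In relational semantics, a formula is contingent at a world when the accessible worlds disagree on it. The logic of the non-contingency operator $\Delta$ goes back to~\cite{MR66}, and has been axiomatized over the familiar frame classes, see e.g.~\cite{Humberstone95,Kuhn95,Zolin99,FWD15}. Another line of work leaves the world of evaluation out of the range of a modality. This gives the logic of elsewhere~\cite{Segerberg80,deRijke92} and, over arbitrary frames, the logic of weak necessity $\boxdot$~\cite{Chen20,Fan23}.

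Fan~\cite{Fan26} combines the two ideas. A formula $\phi$ is \emph{weakly non-contingent}, written $\tri\phi$, if the accessible worlds other than the current one agree on it. Otherwise it is \emph{strongly contingent}, written $\dtri\phi$.\footnote{This is not the `strong noncontingency' of~\cite{Fan15}, which is $(\phi\to\Box\phi)\land(\neg\phi\to\Box\neg\phi)$. Unlike that operator, and unlike $\Delta$, the operator $\tri$ is not definable from $\Box$, even over $\mathcal{S}5$-models~\cite{Fan26}.} The main theorems of~\cite{Fan26} provide a system $\mathbf{K}^{\tri}$ for arbitrary, serial and reflexive frames, and a system $\mathbf{KB}^{\tri}$ for their symmetric counterparts. Both are obtained by rewriting $\Delta$ as $\tri$ in a known system. It is also shown there that the same rewriting turns the usual axioms for transitivity and Euclideanity into invalid formulas, and the axiomatization over these classes is posed as a problem.

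In this paper we solve this problem and prove a general theorem.
\begin{itemize}
\item Three new axiom schemas suffice for the nine remaining classes of the modal cube and for universal frames (Thm.~\ref{thm.cube}).
\item Call $\forall xyz\,(xR^my\land xR^nz\to yRz)$, where $m,n\geq0$, a \emph{generalized Euclidean condition}. It corresponds to $\Diamond^m\Box p\to\Box^np$. For every set of such conditions, $\mathbf{K}^{\tri}$ together with finitely many schemas is sound and strongly complete for the frames satisfying them (Thm.~\ref{thm.main}).
\end{itemize}
Reflexivity, symmetry, transitivity and Euclideanity are four of these conditions.

The difficulty is that two kinds of arrows are invisible to $\tri$: loops, and arrows leaving a world whose other successors are all alike. Frame conditions may force such arrows, which may in turn force visible ones. They may even force two worlds to coincide. We have to show that finitely many axioms control this process.

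We use several existing ideas. The canonical relation is that of~\cite{FWD15}, and the doubling of worlds is familiar from logics with inequality~\cite{Segerberg80,deRijke92,Chen20}. Our general axioms forbid finite patterns, in the spirit of Fine's subframe formulas~\cite{Fine85}. Closures of trees under Horn conditions were studied in~\cite{MOK15}, in order to decide satisfiability in standard modal logic. For $\Delta$, labelled sequent calculi over finite sets of path conditions, which include generalized Euclidean ones, were recently given in~\cite{SWZ26}. Those calculi mention the accessibility relation explicitly and do not treat inequality.

Section~\ref{sec.syntax} recalls the logic. Section~\ref{sec.labellings} explains how to obtain models from the canonical frame, and Section~\ref{sec.cube} applies this to transitive and Euclidean frames. For the general theorem, we introduce realizations of trees (Section~\ref{sec.trees}), study the frames concerned (Section~\ref{sec.structure}), and put the two together (Section~\ref{sec.general}). Section~\ref{sec.conclusion} lists some open questions.

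\section{Syntax and Semantics}\label{sec.syntax}

We fix a countably infinite set $\mathbf{P}$ of propositional variables.

\begin{definition}
The language $\Lang$ is given by $\phi::=p\mid\neg\phi\mid(\phi\land\phi)\mid\tri\phi$, where $p\in\mathbf{P}$. We write $\dtri\phi$ for $\neg\tri\phi$.
\end{definition}

Frames $\lr{W,R}$ and models $\lr{W,R,V}$ are as usual. If $wRv$, we say that $w$ \emph{sees} $v$. The \emph{proper successors} of $w$ are the members of $R(w)\setminus\{w\}$. A \emph{walk of length $k$} is a sequence $x_0Rx_1R\cdots Rx_k$, and it is \emph{closed} if $k\geq1$ and $x_0=x_k$. Given a walk of length $k\geq 0$, we write $x_0R^kx_k$ and say that $x_0$ \emph{reaches} $x_k$.

\begin{definition}
The Boolean clauses are standard, and
\[
\M,w\vDash\tri\phi\iff\text{all proper successors of $w$ agree on the truth value of }\phi .
\]
\end{definition}

\begin{definition}
For $m,n\in\mathbb{N}$, let $H(m,n)$ be the condition
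\[
\text{for all }x,y,z,\text{ if }xR^my\text{ and }xR^nz,\text{ then }yRz.
\]
For $\Phi\subseteq\mathbb{N}^2$, a \emph{$\Phi$-relation} is one that satisfies $H(m,n)$ for all $(m,n)\in\Phi$. A \emph{$\Phi$-frame} is a frame with such a relation.
\end{definition}

Thus $H(0,0)$, $H(1,0)$, $H(0,2)$ and $H(1,1)$ are reflexivity, symmetry, transitivity and Euclideanity, and $H(0,1)$ is vacuous. The following is immediate from the form of the conditions.

\begin{fact}\label{fact.preservation}
The $\Phi$-relations on a set are closed under intersections. The inverse image of a $\Phi$-relation under any map is a $\Phi$-relation. Subframes and bounded morphic images of $\Phi$-frames are $\Phi$-frames.
\end{fact}

\begin{definition}[\cite{Fan26}]
The system $\mathbf{K}^{\tri}$ has all instances of tautologies, the schemas
\begin{gather*}
\tri(\chi\to\phi)\land\tri(\neg\chi\to\phi)\to\tri\phi,\qquad \tri\phi\lra\tri\neg\phi,\\
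\tri\phi\to\tri(\phi\to\psi)\lor\tri(\neg\phi\to\chi),
\end{gather*}
and three rules: modus ponens; from $\phi$ infer $\tri\phi$ (necessitation); and from $\phi\lra\psi$ infer $\tri\phi\lra\tri\psi$. The system $\mathbf{KB}^{\tri}$ adds the schema
\[
\tri\mathrm{B}\qquad\phi\to\tri((\tri\phi\land\tri(\phi\to\psi)\land\neg\tri\psi)\to\chi).
\]
\end{definition}

We rely on the following results.

\begin{theorem}[\cite{Fan26}]\label{thm.fan}\
\begin{itemize}
\item[(1)] $\mathbf{K}^{\tri}$ is sound and strongly complete for every class containing all reflexive frames. $\mathbf{KB}^{\tri}$ is sound and strongly complete for every class of symmetric frames containing all reflexive symmetric frames.
\item[(2)] If $\M,w\vDash\dtri\psi$, then $\phi$ is true at all proper successors of $w$ iff $\M,w\vDash\tri\phi\land\tri(\psi\to\phi)$.
\end{itemize}
\end{theorem}

An \emph{extension} is a consistent system obtained by adding axiom schemas to $\mathbf{K}^{\tri}$. The rules preserve validity on a frame, so soundness needs checking only for the added schemas. Consequence is local, so strong completeness for a class means that every consistent set is satisfiable on a frame of that class.

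\section{Coherent Labellings}\label{sec.labellings}

The canonical frame will record only the arrows that formulas can detect. To recover the others, we label the worlds of a suitable frame with maximal consistent sets. We first describe such labellings abstractly.

Let $G$ be a frame. We write $\leadsto$ for its relation, $G^k(s)$ for the set of endpoints of walks of length $k$ from $s$, and $G(s)$ for $G^1(s)$. A point $s$ is \emph{dead} if $G(s)=\emptyset$, and \emph{live} otherwise.

\begin{definition}
A set $A\subseteq G$ is \emph{admissible for $s$} if either $s$ is live and $A\subseteq G(s)$, or $s$ is dead and $|A|\leq1$. A labelling $\lambda:W\to G$ of a frame $\lr{W,R}$ is
\begin{itemize}
\item \emph{coherent}, if $\lambda[R(w)\setminus\{w\}]$ is admissible for $\lambda(w)$ for every $w$;
\item \emph{full}, if $G(\lambda(w))\subseteq\lambda[R(w)]$ for every $w$.
\end{itemize}
\end{definition}

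Subsets of admissible sets are admissible, so coherence passes to subframes. A set that is inadmissible for $s$ has an inadmissible subset with one element if $s$ is live, and with two elements if $s$ is dead.

\begin{definition}[cf.~\cite{FWD15}]
The \emph{canonical frame} of an extension consists of its maximal consistent sets. If $s$ contains no formula $\dtri\psi$, then $s$ has no successors. Otherwise we fix $\psi$ with $\dtri\psi\in s$, put $\nu(s)=\{\phi\mid\tri\phi\land\tri(\psi\to\phi)\in s\}$, and let $s\leadsto t$ iff $\nu(s)\subseteq t$.
\end{definition}

\begin{lemma}\label{lem.canonical}
In the canonical frame of any extension:
\begin{itemize}
\item[(1)] $\dtri\phi\in s$ iff $\phi$ belongs to some but not all successors of $s$. In particular, live points have at least two successors.
\item[(2)] If $s\not\leadsto t$, then some formula in $t$ belongs to no successor of $s$.
\end{itemize}
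\end{lemma}

\begin{proof}
Both claims are trivial if $s$ contains no formula $\dtri\psi$, so suppose it contains one. By Thm.~\ref{thm.fan}, $s$ is true at a world $w$ of some model, and $\nu(s)$ is the set of formulas true at all proper successors of $w$. Hence $\nu(s)$ is closed under tautological consequence, and $\tri\phi\in s$ iff $\phi\in\nu(s)$ or $\neg\phi\in\nu(s)$. By necessitation, $\nu(s)$ contains all theorems of the extension. So by Lindenbaum's Lemma, $\phi\in\nu(s)$ iff $\phi$ belongs to every successor of $s$. This gives (1). For (2), negate a formula in $\nu(s)\setminus t$.
\end{proof}

\begin{lemma}\label{lem.truth}
Let $\F=\lr{W,R}$ have a full coherent labelling $\lambda$ in a canonical frame $G$. Then every $\lambda(w)$ is satisfiable on a frame that inherits from $\F$ each condition $H(m,n)$, as well as seriality and universality.
\end{lemma}

\begin{proof}
Let $W'$ contain two copies of $w$ if $\lambda(w)\leadsto\lambda(w)$, and one copy otherwise. Copies keep their labels, and a copy of $w$ sees a copy of $v$ iff $wRv$. The listed properties are inherited.

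Let $w'$ be a copy of $w$, and let $A$ be the set of labels of its proper successors. Then $A$ consists of $\lambda[R(w)\setminus\{w\}]$, together with $\lambda(w)$ if both $wRw$ and $\lambda(w)\leadsto\lambda(w)$. By coherence and fullness, $A=G(\lambda(w))$ if $\lambda(w)$ is live, and $|A|\leq1$ if it is dead. Make $p$ true at the worlds whose labels contain $p$. By induction, using Lemma~\ref{lem.canonical}(1) for the modal case, a formula is true at $w'$ iff it belongs to $\lambda(w)$.
\end{proof}

\section{Axiomatizations over Transitive and Euclidean Frames}\label{sec.cube}

In a schema, $\bd\phi$ abbreviates $\dtri(\theta\land\phi)$, \emph{with a new schematic letter $\theta$ for each occurrence of $\bd$}. Two observations explain the notation.
\begin{itemize}
\item Whatever $\theta$ is, if $\bd\phi$ is true at a world, then $\phi$ is true at one of its proper successors.
\item If $s\leadsto t$ in a canonical frame and $\phi\in t$, then $\bd\phi\in s$ for a suitable $\theta$. Indeed, by Lemma~\ref{lem.canonical}(1) we may take any $\theta\in t$ that is missing from another successor of $s$.
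\end{itemize}
We also write $\bd_{01}\phi$ for $\phi\lor\bd\phi$, and $\bd_{12}\phi$ for $\bd\phi\lor\bd\bd\phi$.

\begin{definition}
Consider the schemas
\[
\begin{array}{ll}
\tri4 & \phi\land\bd\bd(\neg\phi\land\psi)\land\bd\neg\psi\to\dtri\psi\\[2pt]
\tri5 & \neg\big(\bd_{12}(\phi\land\tri\psi)\land\bd_{12}(\neg\phi\land\psi)\land\bd_{12}(\neg\phi\land\neg\psi)\big)\\[2pt]
\tri\mathrm{U} & \neg\big(\bd_{01}(\phi\land\tri\psi)\land\bd_{01}(\neg\phi\land\psi)\land\bd_{01}(\neg\phi\land\neg\psi)\big).
\end{array}
\]
We put $\mathbf{K4}^{\tri}=\mathbf{K}^{\tri}+\tri4$, $\mathbf{K5}^{\tri}=\mathbf{K}^{\tri}+\tri5$, $\mathbf{K45}^{\tri}=\mathbf{K4}^{\tri}+\tri5$ and $\mathbf{S5}^{\tri}=\mathbf{K4}^{\tri}+\tri\mathrm{U}$.
\end{definition}

\begin{proposition}\label{prop.sound}
$\tri4$ is valid on transitive frames, $\tri5$ on Euclidean frames, and $\tri\mathrm{U}$ on symmetric transitive frames.
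\end{proposition}

\begin{proof}
Suppose the antecedent of $\tri4$ is true at $w$. Then some $v\in R^2(w)$ satisfies $\neg\phi\land\psi$. As $\phi$ is true at $w$, we have $v\neq w$, so by transitivity $v$ is a proper successor of $w$. Another proper successor satisfies $\neg\psi$. Hence $\dtri\psi$ is true at $w$.

In a Euclidean frame, any two points of $R(w)\cup R^2(w)$ see each other. In a symmetric transitive frame, so do any two distinct points of $\{w\}\cup R(w)$. In either set, a point satisfying $\phi$ therefore has all points satisfying $\neg\phi$ as proper successors. If it also satisfies $\tri\psi$, these points agree on $\psi$.
\end{proof}

Call $X\subseteq G$ \emph{tight} if $t\leadsto u$ whenever $t,u,v$ are three distinct points of $X$.

\begin{lemma}\label{lem.tight}
Let $G$ be the canonical frame of an extension, and let $s\in G$.
\begin{itemize}
\item[(1)] If the extension has $\tri4$, then $G^2(s)\subseteq G(s)\cup\{s\}$.
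\item[(2)] If it has $\tri\mathrm{U}$, then $G(s)\cup\{s\}$ is tight.
\item[(3)] If it has $\tri5$, then $X_s=G(s)\cup G^2(s)$ is tight and closed under successors.
\item[(4)] If $X$ is tight and closed under successors, then $X\setminus\{t\}$ is admissible for $t$, for every $t\in X$.
\end{itemize}
\end{lemma}

\begin{proof}
(1) Suppose $s\leadsto t\leadsto u$, $s\neq u$ and $s\not\leadsto u$. Choose $\phi\in s\setminus u$, and $\psi\in u$ belonging to no successor of $s$. For suitable formulas $\theta$, the antecedent of $\tri4$ is in $s$. But $\dtri\psi\notin s$: a contradiction.

(2) Suppose $t,u,v$ are distinct points of the set and $t\not\leadsto u$. Choose $\phi\in t$ belonging to neither $u$ nor $v$. Choose $\psi\in u$ belonging neither to $v$ nor to any successor of $t$. Then $\phi\land\tri\psi\in t$, $\neg\phi\land\psi\in u$ and $\neg\phi\land\neg\psi\in v$. So an instance of $\tri\mathrm{U}$ is missing from $s$: a contradiction.

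(3) Tightness is proved as in (2). Suppose $s\leadsto t\leadsto u\leadsto v$ and $v\notin X_s$. Then $t,u,v$ are distinct. Take a successor $u'\neq u$ of $t$. Either $u'=t$, or $u,t,u'$ are distinct points of $X_s$ and so $u\leadsto t$. In both cases $t\in X_t$. Since also $u,v\in X_t$, tightness of $X_t$ gives $t\leadsto v$. Hence $v\in X_s$: a contradiction.

(4) If $|X|\geq3$, use tightness. If $|X|\leq2$, the claim is trivial for dead $t$, while a live $t$ has two successors in $X$ and so sees all of $X$.
\end{proof}

\begin{theorem}\label{thm.cube}
Each system below is sound and strongly complete for every class of frames that includes the first class in its row and is included in the second.
\begin{center}
\begin{tabular}{lll}
$\mathbf{K4}^{\tri}$ & reflexive transitive & transitive\\
$\mathbf{K5}^{\tri}$ & serial Euclidean & Euclidean\\
$\mathbf{K45}^{\tri}$ & serial transitive Euclidean & transitive Euclidean\\
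$\mathbf{S5}^{\tri}$ & universal & symmetric transitive
\end{tabular}
\end{center}
\end{theorem}

\begin{proof}
Soundness follows from Prop.~\ref{prop.sound}. Let $s$ be a point of the canonical frame $G$. By Lemma~\ref{lem.truth}, it suffices to find a frame in the first class with a full coherent labelling in which $s$ occurs. If $s$ is dead, a single reflexive point will do. So let $s$ be live. We use the identity labelling on the following frames.

For $\mathbf{K4}^{\tri}$, take the reflexive closure of $G$. It is transitive by Lemma~\ref{lem.tight}(1).

For $\mathbf{K5}^{\tri}$, take $X_s\cup\{s\}$ with the relation $(X_s\times X_s)\cup(\{s\}\times G(s))$. This frame is serial and Euclidean. The labelling is full and coherent by Lemma~\ref{lem.tight}(3) and (4).

For $\mathbf{K45}^{\tri}$, take the same frame. If $s\in X_s$, it is universal. Otherwise $X_s=G(s)$ by Lemma~\ref{lem.tight}(1). In both cases it is transitive.

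For $\mathbf{S5}^{\tri}$, take the universal relation on $G(s)\cup\{s\}$. This set is closed under successors and tight by Lemma~\ref{lem.tight}(1) and (2), so (4) applies.
\end{proof}

Together with Thm.~\ref{thm.fan}, this settles the modal cube.

\begin{corollary}
For each of the fifteen classes defined by some of seriality, reflexivity, symmetry, transitivity and Euclideanity, one of $\mathbf{K}^{\tri}$, $\mathbf{KB}^{\tri}$, $\mathbf{K4}^{\tri}$, $\mathbf{K5}^{\tri}$, $\mathbf{K45}^{\tri}$ and $\mathbf{S5}^{\tri}$ is sound and strongly complete.
\end{corollary}

One might expect to axiomatize a combination of conditions by collecting the axioms for each of them. This fails already in the cube.

\begin{proposition}
$\tri\mathrm{U}$ is not derivable in $\mathbf{KB}^{\tri}+\tri4+\tri5$.
\end{proposition}

\begin{proof}
Take three worlds $w,u,v$ with the arrows $(w,u)$ and $(w,v)$. This frame is transitive. It becomes symmetric if we add the converse arrows, and Euclidean if we add $\{u,v\}^2$. Neither change affects any truth value, since $u$ and $v$ still have at most one proper successor each. So the frame validates $\tri\mathrm{B}$, $\tri4$ and $\tri5$. Now let $p$ be true only at $u$, and $q$ only at $w$. The instance of $\tri\mathrm{U}$ with $\phi=p$, $\psi=q$ and every $\theta$ a tautology is false at $w$.
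\end{proof}

\section{Realizations of Trees}\label{sec.trees}

We now fix an arbitrary $\Phi\subseteq\mathbb{N}^2$. In a rooted tree, the \emph{level} $|x|$ of a node is its distance from the root. Edges go from parents to children. Each node counts as its own ancestor and descendant, at distance $0$.

\begin{definition}
A \emph{$G$-tree} is a rooted tree $T$ with a labelling $\ell:T\to G$ such that $\ell(x)\leadsto\ell(y)$ whenever $y$ is a child of $x$. The \emph{unravelling} of $G$ at $s$ is the $G$-tree of all finite walks from $s$, each labelled by its last point.

A \emph{realization} of $T$ consists of a $\Phi$-frame $\lr{W,R}$, a coherent labelling $\lambda:W\to G$, and a map $g:T\to W$ such that $\lambda\circ g=\ell$ and $g(x)Rg(y)$ whenever $y$ is a child of $x$. We call $G$ \emph{$N$-realizable} if every $G$-tree with at most $N$ nodes has a realization.
\end{definition}

A realization can always be restricted to the image of $g$. If $T$ is an unravelling, the restricted labelling is full, so that Lemma~\ref{lem.truth} applies. Our aim is therefore to realize the unravellings of a canonical frame. Trees of bounded size can be handled by finitely many axioms.

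\begin{lemma}\label{lem.axioms}
For each $N$ there is a finite set $\mathrm{Ax}(\Phi,N)$ of schemas, valid on all $\Phi$-frames, such that the canonical frame of $\mathbf{K}^{\tri}+\mathrm{Ax}(\Phi,N)$ is $N$-realizable.
\end{lemma}

\begin{proof}
A \emph{pattern} is a frame $G_0$ with at most $3N$ points together with a $G_0$-tree $T$ with at most $N$ nodes. There are finitely many patterns up to isomorphism. Given one, take a variable $p_a$ for each $a\in G_0$, and put $\alpha_a=p_a\land\bigwedge_{b\neq a}\neg p_b$. For a node $x$ with label $a$, define recursively
\[
\chi_x=\alpha_a\land\bigwedge_{a\leadsto b}\dtri\alpha_b\land\bigwedge_{a\not\leadsto b}\tri\alpha_b\land\bigwedge_{y\text{ a child of }x}\dtri\chi_y ,
\]
where $b$ ranges over $G_0$. Let $\mathrm{Ax}(\Phi,N)$ contain $\neg\chi_{\mathrm{root}}$, read as a schema, for each pattern that has no realization.

For validity, suppose $\chi_{\mathrm{root}}$ is true somewhere in a model on a $\Phi$-frame. Starting at the root, choose worlds $g(x)$ satisfying $\chi_x$, with $g(x)Rg(y)$ for all children $y$ of $x$. Restrict the frame to the chosen worlds, and label each by the unique $a$ whose $\alpha_a$ it satisfies. Suppose that $w$ has label $a$ and a proper successor with label $b$, where $a\not\leadsto b$. Then $\tri\alpha_b$ is true at $w$, so all proper successors of $w$ in the original model satisfy $\alpha_b$. If $a$ had a successor $b'$, this would contradict $\dtri\alpha_{b'}$. So $a$ is dead, and $b$ is the only label of a proper successor of $w$. Thus the labelling is coherent, and the pattern has a realization.

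Now let $G$ be the canonical frame, and suppose some $G$-tree $T$ with at most $N$ nodes has no realization. Let $G_0$ be the subframe consisting of the labels of $T$ and two successors of each live label. A label of $T$ is live in $G_0$ iff it is live in $G$. So $T$ has no realization as a $G_0$-tree either.

By Lemma~\ref{lem.canonical}(2), each $a\in G_0$ contains a formula that belongs to no other point of $G_0$, and to no member of $G(s)$ for any $s\in G_0$ with $s\not\leadsto a$. Substitute this formula for $p_a$. The resulting instance of $\alpha_a$ has the same properties. We show $\chi_x\in\ell(x)$ by induction from the leaves, using Lemma~\ref{lem.canonical}(1). Let $a=\ell(x)$. If $a\not\leadsto b$, then no successor of $a$ contains $\alpha_b$, so $\tri\alpha_b\in a$. If $a\leadsto b$, then $a$ has another successor in $G_0$, which does not contain $\alpha_b$. So $\dtri\alpha_b\in a$, and likewise $\dtri\chi_y\in a$ for each child $y$ of $x$ with label $b$. Hence the label of the root contains an instance of $\chi_{\mathrm{root}}$, contradicting an axiom.
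\end{proof}

We conclude this section with two tools, which apply to any frame $G$. The first constructs realizations, and the second shortens walks.

\begin{lemma}\label{lem.collapse}
Let $S$ be a $\Phi$-relation on a $G$-tree $T$ that contains the tree edges, and let $Z\subseteq T$ be possibly empty. Suppose that
\begin{itemize}
\item[(1)] for $y\notin Z$, the set $\ell[S(y)]$ is admissible for $\ell(y)$;
\item[(2)] for $y\in Z$, we have $S(y)=Z$, and $\ell[Z]\setminus\{\ell(y)\}$ is admissible for $\ell(y)$.
\end{itemize}
Then $T$ has a realization.
\end{lemma}

\begin{proof}
Identify the nodes of $Z$ that have the same label. Identified nodes have the same $S$-successors, so the quotient map is a bounded morphism, and its image is a $\Phi$-frame. The induced labelling is coherent by (1) and (2).
\end{proof}

\begin{lemma}\label{lem.shorten}
Let $p\geq1$ and $i+p+1\leq h$, and suppose that $x_iRx_{i+p+1}$ for every walk $x_0,\dots,x_h$ in a $\Phi$-frame. Let $G$ be $(h+1)$-realizable. Then every walk in $G$ of length $k\geq h$ can be replaced by one with the same endpoints whose length $k'$ satisfies $k'\equiv k\pmod p$ and $h\leq k'<h+p(p+1)$.
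\end{lemma}

\begin{proof}
Let $t_0,\dots,t_k$ be a walk with $k\geq h+p(p+1)$. For each $j\leq k-h$, realize $t_j,\dots,t_{j+h}$ as a tree with one branch. Since $t_{i+j}$ is live, coherence gives $t_{i+j}\leadsto t_{i+j+p+1}$ or $t_{i+j}=t_{i+j+p+1}$. If the first alternative holds for some $j$, we shorten the walk by $p$. Otherwise $t_i=t_{i+p(p+1)}$, and we shorten it by $p(p+1)$. Repeat as necessary.
\end{proof}

\section{The Structure of Generalized Euclidean Frames}\label{sec.structure}

Call a pair $(m,n)$ \emph{merging} if $m\geq1$ and $m+n\geq2$. In this section we assume that $\Phi$ contains a merging pair, and we put
\[
d=\gcd\{n-m-1\mid(m,n)\in\Phi\}\geq0 .
\]

On reflexive frames, $H(m,n)$ implies $H(m',n')$ for $m'\leq m$ and $n'\leq n$. For a merging pair it thus implies either $H(1,1)$, or both $H(1,0)$ and $H(2,0)$. Hence a reflexive $\Phi$-relation is an equivalence relation. A single loop has a similar effect.

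\begin{lemma}\label{lem.cluster}
Let $wRw$ in a $\Phi$-frame, and let $C$ be the set of points that $w$ reaches. Then $R(v)=C$ for all $v\in C$.
\end{lemma}

\begin{proof}
Let $(m,n)\in\Phi$ be merging, and let $wRv$. If $n\geq1$, then $wR^mv$ and $wR^nv$, so $vRv$. If $n=0$, then $vRw$. As $m\geq2$, this gives $vR^mv$, and again $vRv$. By induction $R$ is reflexive on $C$. So it is an equivalence relation on $C$, with a single class.
\end{proof}

\begin{lemma}\label{lem.group}
Let $x_0,x_1,\dots$ be an infinite walk in a $\Phi$-frame, and let $e\in d\mathbb{Z}$. Then $x_iRx_{i+1+e}$ for all large $i$.
\end{lemma}

\begin{proof}
Let $A$ be the set of integers $e$ for which the conclusion holds, so that $0\in A$. Let $(m,n)\in\Phi$, $\delta=n-m-1$, and $e_1,\dots,e_m,f_1,\dots,f_n\in A$. For large $i$ we have $x_iR^mx_{i+m+\sum e_j}$ and $x_iR^nx_{i+n+\sum f_j}$. Hence
\[
\delta+\textstyle\sum f_j-\sum e_j\in A .
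\]
In particular $\delta\in A$. It remains to show that $A$ is a group. Take $(m,n)$ merging, and let $e,f\in A$. Then $\delta-e\in A$. If $n\geq1$, we get $e+f=\delta+f-(\delta-e)\in A$. If $m\geq2$, we get $e+f=\delta-(\delta-e-f)\in A$. Finally, $-e=\delta-(\delta+e)\in A$.
\end{proof}

\begin{lemma}\label{lem.period}
If $d>0$, there are $i$ and $h\geq i+d+1$ such that every walk $x_0,\dots,x_h$ in a $\Phi$-frame satisfies $x_iRx_{i+d+1}$ and $x_{i+d-1}Rx_i$. Consequently, in every $\Phi$-frame, $R^k=R^{k+d}$ for all $k\geq h$, and an infinite walk starts wherever a walk of length $h$ does.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem.group} with $e=\pm d$ to the least $\Phi$-relation on $\mathbb{N}$ containing all pairs $(j,j+1)$. For some $i$, this relation contains $(i,i+d+1)$ and $(i+d-1,i)$. Both pairs are derived by finitely many applications of the conditions. Let $h$ bound the numbers occurring in these derivations, which can then be repeated along any walk of length $h$. The first arrow shortens the walk by $d$, and the second creates a closed walk of length $d$ on it.
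\end{proof}

For a pointed frame $(\F,r)$, put $L_i=R^i(r)$. We call $(\F,r)$ \emph{deep} if an infinite walk starts at $r$. The condition $H(m,n)$ gives $L_m\times L_n\subseteq R$. In deep frames, this inclusion can be shifted.

\begin{lemma}\label{lem.shift}
Let $d>0$, and let $(m,n)\in\Phi$ with $m\geq1$. In every deep pointed $\Phi$-frame, $L_{m+k}\times L_{n+k}\subseteq R$ for all $k\geq0$.
\end{lemma}

\begin{proof}
Let $r=x_0,x_1,\dots$ be an infinite walk. We distinguish two cases.

\emph{Case $n\leq m$.} Put $a=x_m$. Then $L_n\subseteq R(a)$. In particular $aRx_n$, so $a$ lies on a closed walk.

Every point that $a$ reaches also reaches $a$. To see this, let $v$ lie on a closed walk and let $vRz$. Going back $m-1$ steps along the closed walk, we find $u$ with $uR^mz$. Going forward $n$ steps from $u$, we find a point of the closed walk that $z$ sees. So $z$ and $v$ lie on a common closed walk, and the claim follows by induction.

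Now let $y\in L_{m+k}$ and $z\in L_{n+k}$. Then $aR^iy$ and $aR^jz$, where $i=1+m-n+k$ and $j=1+k$. Choose closed walks $\alpha$ and $\beta$ from $a$ that visit $y$ at position $i$ and $z$ at position $j$, respectively. Consider the infinite walk that keeps repeating $d$ copies of $\alpha$ followed by $\beta$. In each period, $y$ occurs at position $i$ and $z$ at position $d|\alpha|+j$, where $|\alpha|$ is the length of $\alpha$. The difference is congruent to $n-m$, and hence to $1$, modulo $d$. So $yRz$ by Lemma~\ref{lem.group}.

\emph{Case $n>m$.} Put $\delta=n-m-1\geq0$. If $x_j\in L_n$, then $x_mRx_j$, so $x_j\in L_{m+1}$ and $x_{j+\delta}\in L_n$. Hence there is $j$ such that $x_j\in L_n$ and $x_iR^\delta x_i$ for all $i\geq j$: for $\delta=0$ take $j=n$, and for $\delta>0$ use Lemma~\ref{lem.group} with $e=-\delta$. Put $a_k=x_{j+k}$, so that $a_k\in L_{n+k}$.

We argue by induction on $k$, the case $k=0$ being $H(m,n)$. Assume the claim for $k$. Let $r=y_0,y_1,\dots$ be any walk of length at least $m+k+1$. Then $y_{m+k}Ra_k$, and so $y_{k+1}R^ma_k$.
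\begin{itemize}
\item If the walk has length $n+k+1$, then $H(m,n)$ at $y_{k+1}$ gives $a_kRy_{n+k+1}$. Thus $L_{n+k+1}\subseteq R(a_k)$.
\item If it has length $m+k+1$ and $a_kRv$, then $y_{k+1}R^ma_kR^\delta a_kRv$. So $y_{k+1}R^nv$, and $H(m,n)$ gives $y_{m+k+1}Rv$. Thus $L_{m+k+1}\times R(a_k)\subseteq R$.
\end{itemize}
Together these prove the claim for $k+1$.
\end{proof}

\section{Axiomatizations over Generalized Euclidean Frames}\label{sec.general}

The remaining step is combinatorial: if an unravelling has no realization, then some tree of bounded size has none.

\begin{theorem}\label{thm.bounded}
For every $\Phi$ with $(0,0)\notin\Phi$, there is $N$ such that every unravelling of every $N$-realizable frame has a realization.
\end{theorem}

The proof occupies the next three subsections. Throughout, $G$ is $N$-realizable for the $N$ specified there, $T$ is its unravelling at $s$, and $T_i$ is the set of nodes of level $i$.

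If $\Phi$ contains both $(1,0)$ and some $(0,n)$ with $n\geq2$, we first add the merging pair $(n,0)$, which does not change the $\Phi$-frames. Let
\[
I=\{1+(n_1-1)+\dots+(n_t-1)\mid t\geq0\text{ and }(0,n_1),\dots,(0,n_t)\in\Phi\}.
\]
Then $R^k\subseteq R$ in all $\Phi$-frames for $k\in I$. If $(0,n)\in\Phi$, any sum of $n$ members of $I$ is in $I$. Moreover, $I$ is either $\{1\}$ or infinite.

\subsection{No merging pair}

Suppose first that $(1,0)\in\Phi$. Then the $\Phi$-frames are the symmetric frames. Take $N=2$ and the symmetric closure of $T$. A node with a dead label has at most one neighbour. If $y$ is a child of $x$ and $\ell(y)$ is live, realizing this edge shows that $\ell(y)\leadsto\ell(x)$ or $\ell(y)=\ell(x)$. The latter implies the former, since $\ell(x)\leadsto\ell(y)$. So $\ell$ is coherent.

Otherwise all pairs in $\Phi$ have the form $(0,n)$, and $\bigcup_{k\in I}{\leadsto}^k$ is a $\Phi$-relation on $G$. If it adds only loops to $\leadsto$, then the identity labelling is coherent, and $g=\ell$ gives a realization. This is trivial if $I=\{1\}$. If not, choose $p\geq1$ with $(0,p+1)\in\Phi$. As $I+p\subseteq I$, there is $h\geq p+1$ such that, for $k\geq h$, membership of $k$ in $I$ depends only on $k$ modulo $p$. Take $N=h+p(p+1)$. By Lemma~\ref{lem.shorten} with $i=0$, a walk from $t$ to $u$ with length in $I$ can be replaced by one whose length is in $I$ and below $N$. Realizing that walk shows that $t\leadsto u$ or $t=u$, as required.

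\subsection{A merging pair, with $d=0$}

Here all pairs in $\Phi$ have the form $(k,k+1)$. Let $m$ be the least positive such $k$, and take $N=6(m+3)+1$. Let $Q$ consist of the tree edges and the sets $T_i\times T_{i+1}$ for $i\geq m$. Every $Q$-arrow raises the level by one, so $Q$ is a $\Phi$-relation. If $\ell[Q(y)]$ is admissible for $\ell(y)$ for every $y$, we are done by Lemma~\ref{lem.collapse} with $Z=\emptyset$. Otherwise let $y_0$ be a node of least level $q$ at which this fails. Clearly $q\geq m$.

Let $s'$ be the label of the ancestor of $y_0$ at distance $m$. Then $G^m(s')=G^q(s)$. This is trivial if $q=m$. If $q>m$, the parent of $y_0$ has a live label and has $Q$-arrows to all of $T_q$, so by minimality of $q$ its label sees all of $G^q(s)$. The other inclusion is clear. It follows that $G^{m+k}(s')=G^{q+k}(s)$ for all $k$.

Choose $t,t'\in G^{q+1}(s)$, possibly equal, with $\{t,t'\}$ inadmissible for $\ell(y_0)$. Let $T'$ be the $G$-tree formed by three walks from $s'$: one of length $m$ to $\ell(y_0)$, and two of length $m+1$ to $t$ and $t'$. Consider a realization of any tree obtained by adding branches to $T'$, pointed at the image of the root. By $H(m,m+1)$, the end of the first walk sees the ends of the other two. By coherence it coincides with one of them, so it is reflexive. Let $C$ be the set of points it reaches. By $H(m,m+1)$ and Lemma~\ref{lem.cluster},
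\[
L_j=C\ \text{ for }j>m,\qquad L_j\times C\subseteq R\ \text{ for }j\geq m .
\]
By the choice of $N$, we can add to $T'$ any three walks from $s'$ of length at most $m+3$, and still have a realization.

Put $\Lambda=\bigcup_{j>q}G^j(s)$. Adding a walk $t_0,\dots,t_{m+3}$ shows that $t_{m+1}=t_{m+3}$ or $t_{m+1}\leadsto t_{m+3}$. So $G^{q+1}(s)\cup G^{q+2}(s)$ is closed under successors, and therefore equals $\Lambda$. Next let $u\in G^q(s)\cup\Lambda$. Adding walks to $u$ and to any one or two members of $\Lambda\setminus\{u\}$ shows that
\begin{equation}\label{eq.lambda}
\Lambda\setminus\{u\}\text{ is admissible for }u .
\end{equation}

Now put
\[
Z=\{z\mid |z|\geq q\text{ and }\ell(z)\in\Lambda\},\qquad S=Q\cup(\{y\mid |y|\geq q\}\times Z).
\]
Then $\ell[Z]=\Lambda$. We have $S(y)=Z$ if $|y|\geq q$, and $S(y)=Q(y)$ otherwise. So conditions (1) and (2) of Lemma~\ref{lem.collapse} follow from \eqref{eq.lambda} and the minimality of $q$.

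To see that $S$ is a $\Phi$-relation, write $y\sqsubset i$ if $|y|=i$, or if $i>q$ and $y\in Z$. Considering $i<q$ and $i\geq q$ separately, we obtain:
\begin{itemize}
\item if $y\sqsubset i$ and $ySz$, then $z\sqsubset i+1$;
\item if $y\sqsubset i$, $z\sqsubset i+1$ and $i\geq m$, then $ySz$.
\end{itemize}
As $x\sqsubset|x|$ for every $x$, these imply $H(k,k+1)$ for all $k\geq m$. Hence $T$ has a realization.

\subsection{A merging pair, with $d>0$}

Take $h$ from Lemma~\ref{lem.period}, and put
\[
c=3h^2+5(h+d),\qquad N=2c\,(h+d(d+1)).
\]
We first try to realize $T$ without identifying any nodes. If this fails, a loop is forced, and we make a second attempt that takes the level of the loop into account.

\paragraph{Step 1: sketches.}
A \emph{sketch} of $X\subseteq T$ consists of a pointed $\Phi$-frame $(\F,r)$, a coherent labelling of $\F$, and a label-preserving map $g$ from $X\cup\{\mathrm{root}\}$ to $\F$. We require that $g(\mathrm{root})=r$, and that $g(x)R^kg(y)$ whenever $y$ is a descendant of $x$ at distance $k$. In particular $g(x)\in L_{|x|}$. A sketch of $X$ restricts to a sketch of any subset, with the same pointed frame.

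Every set $X$ of at most $c$ nodes has a sketch. Indeed, add to $X$ the root and the nearest common ancestors of pairs of nodes. This gives at most $2c$ nodes. Replace the segment between each two consecutive ones by a walk of length below $h+d(d+1)$, using Lemma~\ref{lem.shorten} with $p=d$ if the segment has length at least $h$. The resulting $G$-tree has at most $N$ nodes. Since $R^k=R^{k+d}$ for $k\geq h$, a realization of it is a sketch of $X$.

\paragraph{Step 2: forced arrows.}
Let $\A$ be a nonempty class of deep pointed $\Phi$-frames. A statement about $R$ and the sets $L_i$ \emph{holds} if it is true in every member of $\A$. Let $L_{i,k}$ be the set of points of $L_i$ at which a walk of length $k$ starts. It is nonempty in every deep frame. Define two relations on $T$:
\begin{itemize}
\item $xPz$ iff $z$ is a descendant of $x$ at a distance in $I$;
\item $xDz$ iff, for some $k$, the node $x$ has a descendant at distance $k$ and $L_{|x|,k}\times L_{|z|}\subseteq R$ holds.
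\end{itemize}
Put $Q_\A=P\cup D$. This relation contains the tree edges. By including the descendants mentioned in the definition of $D$, we see the following.
\begin{itemize}
\item[$(\ast)$] If $z,z'\in Q_\A(y)$, there is a set of at most five nodes, containing $y,z,z'$, such that $g(y)Rg(z)$ and $g(y)Rg(z')$ in each of its sketches whose pointed frame is in $\A$.
\end{itemize}

We claim that $Q_\A$ is a $\Phi$-relation. If $xQ_\A z$, then $L_{|z|}\subseteq L_{|x|+1}$ holds. For $P$ this is because $R^k\subseteq R$ for $k\in I$, and for $D$ it is because $L_{|x|,k}\neq\emptyset$. By induction, $xQ_\A^jz$ implies that $L_{|z|}\subseteq L_{|x|+j}$ holds.

Let $(m,n)\in\Phi$ with $m\geq1$, and suppose $xQ_\A^my$ and $xQ_\A^nz$. Then $L_{|y|}\times L_{|z|}\subseteq R$ holds by Lemma~\ref{lem.shift}, so $yDz$.

Let $(0,n)\in\Phi$, and suppose $xQ_\A^nz$. If all steps are in $P$, then $xPz$. Otherwise $x\,P^t\,u\,D\,v\,Q_\A^{n-t-1}\,z$ for some $t,u,v$. Let $k$ witness $uDv$, and let $e$ be the distance from $x$ to $u$. Then $x$ has a descendant at distance $e+k$, and $R^e\subseteq R^t$ holds. In any member of $\A$, each $w\in L_{|x|,e+k}$ therefore has an $R^t$-successor in $L_{|u|,k}$, which sees all of $L_{|v|}$. Hence
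\[
L_{|z|}\subseteq L_{|v|+n-t-1}\subseteq R^n(w)\subseteq R(w),
\]
and so $xDz$. This proves the claim.

\paragraph{Step 3: the first attempt.}
There is a $\Phi$-relation $Q_0$ on $T$, containing the tree edges, with the following property. If $z,z'\in Q_0(y)$, then there is a set $X\supseteq\{y,z,z'\}$ of at most $3h^2$ nodes such that $g(y)Rg(z)$ and $g(y)Rg(z')$ in \emph{every} sketch of $X$.

If $T_h\neq\emptyset$, let $\A$ be the class of all deep pointed $\Phi$-frames, and let $Q_0=Q_\A$. Add a node of level $h$ to the set given by $(\ast)$. By Lemma~\ref{lem.period}, every sketch of the resulting set is deep, as required.

If $T_h=\emptyset$, let $Q_0$ be the least $\Phi$-relation containing the tree edges. Let $B$ be the set of ancestors of $y$, $z$ or $z'$. Choose a longest descending path from each $u\in B$, and let $X$ be the union of these paths. Then $|X|\leq3h^2$. Define $\rho:T\to X$ as follows: if the nearest ancestor of $v$ in $B$ is $u$, at distance $e$, then $\rho(v)$ is the node at distance $e$ on the path chosen for $u$. This map fixes $B$ and preserves tree edges. So for any sketch of $X$, the inverse image of $R$ under $g\circ\rho$ is a $\Phi$-relation containing the tree edges. It therefore contains $Q_0$, which gives the property.

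If $\ell[Q_0(y)]$ is admissible for $\ell(y)$ for every $y$, we are done by Lemma~\ref{lem.collapse}. So assume that $\{\ell(z),\ell(z')\}$ is inadmissible for $\ell(y)$, where $z,z'\in Q_0(y)$, and let $X$ be as above. In every sketch of $X$, coherence forces $g(y)\in\{g(z),g(z')\}$. Hence $r$ reaches a reflexive point.

\paragraph{Step 4: the level of the loop.}
Let $\A_q$ be the class of pointed $\Phi$-frames in which $q$ is the least number such that $L_q$ contains a reflexive point. These frames are deep. A \emph{$q$-sketch} is a sketch whose pointed frame is in $\A_q$. By Lemma~\ref{lem.period}, every sketch of $X$ is a $q$-sketch for some $q<h+d$.

There is a $q$ such that every set of at most five nodes has a $q$-sketch. Otherwise, choose a counterexample for each $q<h+d$. The union of these sets with $X$ has at most $c$ nodes and has no sketch, contrary to Step~1.

Fix such a $q$. From now on, `holds', $P$, $D$ and $Q=P\cup D$ refer to $\A_q$.

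In a member of $\A_q$, let $C$ be the set of points reached by a reflexive point of $L_q$. By Lemma~\ref{lem.cluster}, $L_j$ is disjoint from $C$ for $j<q$, meets $C$ for $j=q$, and includes $C$ for $j>q$. For a merging pair $(m,n)\in\Phi$, Lemma~\ref{lem.shift} with $k=q$ gives $L_{n+q}\subseteq C$. So $C=L_j$ for all large $j$, and $C$ does not depend on the reflexive point chosen. Define
\[
\begin{array}{lcl}
J&=&\{j\mid L_j\subseteq C\text{ holds}\},\\[2pt]
\Lambda&=&\{\ell(z)\mid |z|\in J\},\\[2pt]
U&=&\{x\mid\text{for some $k$, $x$ has a descendant at distance $k$}\\
&&\qquad\text{and }L_{|x|,k}\times C\subseteq R\text{ holds}\}.
\end{array}
\]
The set $J$ is nonempty and upward closed, and its members are at least $q$. Hence $\Lambda$ is closed under successors. We need three facts about $U$.
\begin{itemize}
\item[(a)] If $|x|\in J$, then $x\in U$.
\item[(b)] If $yDz$ and $|y|\geq q$, then $|z|\in J$ and $y\in U$.
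\item[(c)] If $I\neq\{1\}$, then $U$ is closed under ancestors, and contains every node that has a $D$-successor.
\end{itemize}
Fact (a) follows from $C\times C\subseteq R$. For (b), let $k$ witness $yDz$. As $L_{|y|,k}$ meets $C$, the inclusion $L_{|z|}\subseteq C$ holds, so $|z|\in J$. If $|z|>q$, then also $C\subseteq L_{|z|}$ holds, so $y\in U$. If $|z|=q$, then $|y|\in J$, and (a) applies.

For (c), note that a point which reaches $C$ has walks of all large lengths to each point of $C$. As $I$ is infinite, it sees all of $C$. If $k$ witnesses $v\in U$ and $x$ is an ancestor of $v$ at distance $e$, then every point of $L_{|x|,e+k}$ reaches $C$. If $k$ witnesses $xDv$, then every point of $L_{|x|,k}$ reaches $C$, because some point of $L_{|v|}$ does. In both cases $x\in U$.

\paragraph{Step 5: the second attempt.}
Let $Z$ be the set of descendants of those $y\in U$ for which $|y|\geq q$ and $\ell(y)\in\Lambda$. Put
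\[
S=Q\cup((U\cup Z)\times Z).
\]
All nodes of $Z$ have level at least $q$. By (a), $Z$ contains every node whose level is in $J$, and so $\ell[Z]=\Lambda$. The set $Z$ is closed under $P$ by definition, and under $D$ by (b). Thus $S(y)=Z$ for all $y\in Z$. We show that $S$ is a $\Phi$-relation.

First let $(0,n)\in\Phi$ with $n\geq2$, so that $I\neq\{1\}$. An ancestor of a node of $Z$ is either in $Z$ or an ancestor of a node of $U$. So by (c), $U\cup Z$ is closed under $S$-predecessors. Suppose $xS^nz$. If all steps are in $Q$, then $xQz$ by Step~2. Otherwise some step is in $(U\cup Z)\times Z$, whence $x\in U\cup Z$ and $z\in Z$. In both cases $xSz$.

For the pairs with $m\geq1$, write $y\sqsubset i$ if $L_{|y|}\subseteq L_i$ holds, or if $y\in Z$ and $C\subseteq L_i$ holds. We claim that $y\sqsubset i$ and $ySz$ imply $z\sqsubset i+1$.
\begin{itemize}
\item If $y\in Z$, then $z\in Z$. Since $|y|\geq q$, either clause for $y\sqsubset i$ implies that $L_i$ meets $C$. So $C\subseteq L_{i+1}$ holds.
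\item If $y\notin Z$ and $yQz$, then $L_{|z|}\subseteq L_{|y|+1}\subseteq L_{i+1}$ holds.
\item Otherwise $y\in U\setminus Z$ and $z\in Z$, and $C\subseteq L_{|y|+1}\subseteq L_{i+1}$ holds.
\end{itemize}
Now let $(m,n)\in\Phi$ with $m\geq1$, and suppose $xS^my$ and $xS^nz$. Then $y\sqsubset|x|+m$ and $z\sqsubset|x|+n$. By Lemma~\ref{lem.shift}, one of four cases occurs.
\begin{itemize}
\item $L_{|y|}\times L_{|z|}\subseteq R$ holds. Then $yDz$.
\item $z\in Z$, and $L_{|y|}\times C\subseteq R$ holds. Then $y\in U$.
\item $y\in Z$, and $C\times L_{|z|}\subseteq R$ holds. Then $|z|\in J$, so $z\in Z$.
\item $y\in Z$ and $z\in Z$.
\end{itemize}
In each case $ySz$.

\paragraph{Step 6: admissibility.}
It remains to check the admissibility conditions of Lemma~\ref{lem.collapse}.

Let $t\in\Lambda$ and $u,u'\in\Lambda\setminus\{t\}$. Choose nodes with these labels whose levels are in $J$. A $q$-sketch maps them into $C$, so by coherence $\{u,u'\}$ is admissible for $t$. Hence $\Lambda\setminus\{t\}$ is admissible for $t$, which gives condition (2).

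Let $y\notin Z$. If $y\in U$, then $yDz$ whenever $|z|\in J$, so $\Lambda\subseteq\ell[Q(y)]$. Thus $\ell[S(y)]=\ell[Q(y)]$, whether or not $y\in U$. Suppose this set is inadmissible for $\ell(y)$. Choose $z,z'\in Q(y)$ with $\{\ell(z),\ell(z')\}$ inadmissible, taking $z=z'$ if $\ell(y)$ is live. Take a $q$-sketch of the set given by $(\ast)$. By coherence, $g(y)$ equals $g(z)$ or $g(z')$, say $g(z)$. So $\ell(y)=\ell(z)$. Also $g(y)$ is a reflexive point of $L_{|y|}$, so $|y|\geq q$.
\begin{itemize}
\item If $yDz$, then (b) gives $y\in U$ and $\ell(y)=\ell(z)\in\Lambda$.
\item If $yPz$, then $\ell(y)$ is live, so $\ell(y)\not\leadsto\ell(z)$. Thus $z$ is not a child of $y$, and $I\neq\{1\}$. Moreover, $\ell(y)$ lies on a closed walk in $G$. So $y$ has a descendant with label $\ell(y)$ and level in $J$. Hence $\ell(y)\in\Lambda$, and $y\in U$ by (a) and (c).
\end{itemize}
In both cases $y\in Z$: a contradiction. So condition (1) holds, and $T$ has a realization. This completes the proof of Thm.~\ref{thm.bounded}.\hfill$\square$

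\subsection{Soundness and strong completeness}

We can now prove the general result.

\begin{theorem}\label{thm.main}
For every $\Phi\subseteq\mathbb{N}^2$, some extension $\Sigma$ of $\mathbf{K}^{\tri}$ by finitely many axiom schemas is sound and strongly complete for the class $\mathfrak{C}$ of $\Phi$-frames. That is, for all $\Gamma\cup\{\phi\}\subseteq\Lang$,
\[
\Gamma\vdash_\Sigma\phi\iff\Gamma\vDash_{\mathfrak{C}}\phi .
\]
\end{theorem}

\begin{proof}
Suppose $(0,0)\in\Phi$. On reflexive frames, $H(0,n)$ with $n\geq2$ is equivalent to transitivity, and the condition of a merging pair says that $R$ is an equivalence relation. So $\mathfrak{C}$ is the class of reflexive frames, of reflexive symmetric frames, of reflexive transitive frames, or of equivalence frames. These are covered by Thms.~\ref{thm.fan} and~\ref{thm.cube}.

Otherwise, take $N$ from Thm.~\ref{thm.bounded}, and let $\Sigma=\mathbf{K}^{\tri}+\mathrm{Ax}(\Phi,N)$. By Lemma~\ref{lem.axioms}, $\Sigma$ is sound for $\mathfrak{C}$ and its canonical frame $G$ is $N$-realizable. Any consistent set extends to some $s\in G$, and the unravelling of $G$ at $s$ has a realization. Restricting it to the image of the tree gives a $\Phi$-frame with a full coherent labelling in which $s$ occurs. By Lemma~\ref{lem.truth}, $s$ is satisfiable on a $\Phi$-frame.
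\end{proof}

\begin{remark}
The theorem covers infinitely many different logics. For $n\geq2$, replace $\bd\bd$ in $\tri4$ by $n$ occurrences of $\bd$. As in Prop.~\ref{prop.sound}, the resulting schema is valid under $H(0,n)$. Now take a path $x_0,\dots,x_n$, and attach an extra leaf to each $x_i$ with $i<n$. This tree satisfies $H(0,n')$ vacuously for all $n'>n$. It refutes the schema at $x_0$ when $\phi$ is true only at $x_0$, $\psi$ only at $x_n$, and each $\theta$ exactly on the path.
\end{remark}

\section{Conclusion and Future Work}\label{sec.conclusion}

We have axiomatized the logic of strong contingency over transitive and over Euclidean frames, answering the question of~\cite{Fan26}, and have given explicit systems for the rest of the modal cube and for universal frames. More generally, the logic has a finite, sound and strongly complete axiomatization over every class defined by generalized Euclidean conditions.

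Some questions remain. The axioms of Thm.~\ref{thm.main} come from listing all forbidden patterns up to a bound, and one would like short axioms for particular families of conditions. We have treated seriality only within the cube. In combination with arbitrary conditions $H(m,n)$, it requires choosing successors for worlds with dead labels, which our construction does not do. Finally, we do not know whether Thm.~\ref{thm.main} extends to all classes defined by finitely many universal Horn sentences.

\end{document}
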